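# On Joint Margin Maximization Across Layers in Sparse Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient flow on a homogeneous network that fits its data tends in direction to a KKT point of the max-margin problem. Vardi, Shamir and Srebro (2022) showed that in linear networks this point can be far from optimal, although no single layer of it can be improved. We ask how many layers are optimized *jointly*. For linear networks of any depth and sparsity pattern, without shared weights, the answer is two. Any two non-adjacent layers are always a global optimum given the others, any two adjacent layers are so almost surely, and three layers can fail with positive probability. The reason is that the weights of a KKT point define a probability distribution on paths. Using this distribution, we also characterize the architectures in which all layers are jointly optimal from every initialization: the first layer must be dense and all other masks must be staircases. Under random initialization and generic data, a dense first or second layer already suffices.

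## 1 Introduction

An overparameterized network can fit its training set in many ways, and the training algorithm decides which one is found. For homogeneous networks with the exponential or logistic loss, the basic description of this choice is due to Lyu and Li (2020) and Ji and Telgarsky (2020). It says that the parameters align with a KKT point of the problem of minimizing their norm subject to unit margin.

That problem is not convex. Vardi, Shamir and Srebro (2022), henceforth VSS, asked when the KKT point actually solves it. For linear networks they obtained global optimality in two cases: fully-connected networks, and depth-2 networks without shared weights in which no neuron vanishes. Outside these cases they found limits that are not even locally optimal. They then introduced *per-layer* margin maximization, and proved that in every linear network each layer is optimal when the others are frozen.

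This leaves a wide gap between one layer and the whole network. We study the following question:

> *Which sets of layers does gradient flow optimize jointly?*

The one-layer problem is a convex quadratic program. The two-layer problem is already NP-hard for general values of the frozen weights (Remark 3.1), so one might expect no guarantee beyond one layer. However, the frozen weights at a KKT point have a special structure.

Our results concern linear networks with a scalar output and an arbitrary mask in each layer. Weights are not shared unless we say otherwise. "Almost surely" refers to almost every dataset and initialization, provided that the flow fits the data. Table 1 gives a summary.

**Pairs of layers:**

- At every KKT point, every two non-adjacent layers are jointly a global optimum. Almost surely, the same holds for every two adjacent layers.
- The number two is sharp. For every $k\ge2$, it can happen with positive probability that every $k$ layers are jointly optimal and no $k+1$ layers are. With shared weights, even two layers can fail with positive probability.

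**All layers, from every initialization:**

- Gradient flow maximizes the margin for all datasets and initializations if and only if the first layer is dense and every other mask is a staircase, such as a triangular mask. Every other architecture has a limit that is not a local optimum.

**All layers, from a random initialization:**

- Almost surely, the ranks of the weight matrices do not increase with depth, and from the second layer on they are at most the number of support vectors.
- If the first or the second layer is dense, the limit is almost surely a global optimum, whatever the other masks are. When the first-layer neurons have distinct receptive fields, we give a necessary and sufficient condition. It involves only the first two masks.

| Layers optimized jointly | Every initialization | Almost surely |
|---|---|---|
| One | Global (VSS) | Global (VSS) |
| Two, non-adjacent | Global (Thm. 3.1) | Global (Thm. 3.1) |
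| Two, adjacent | Global if no neuron between them vanishes (Thm. 3.1) | Global (Thm. 3.1) |
| Three | Not local (VSS) | Not global (Thm. 3.2) |
| Two, with shared weights | Not local (VSS) | Not global (Thm. 3.2) |
| All | Global iff layer 1 is dense and the rest are staircases (Thm. 4.1) | Global if layer 1 or 2 is dense (Thm. 5.2) |

*Table 1: Optimality of the limit of gradient flow. A negative entry means that a counterexample exists.*

Section 2 fixes the setting. Sections 3, 4 and 5 state the three groups of results with proof ideas. Appendix A discusses further related work, Appendix B treats second-order conditions, and Appendix C proves the theorems.

## 2 Preliminaries

**Neural networks.** A network of depth $m\ge2$ has disjoint sets of neurons $N_0=[d],N_1,\dots,N_m=\{o\}$. The neurons in $N_1,\dots,N_{m-1}$ are *hidden*. Layer $l$ is a set of edges $E_l\subseteq N_{l-1}\times N_l$, with 0/1 adjacency matrix, or *mask*, $M^{(l)}$. It is *dense* if all edges are present. We write $u\to v$ if $uv$ is an edge.

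Each edge $e$ has its own weight $\theta_e$, and $W^{(l)}$ is the weight matrix of layer $l$. A *path* $\pi=(\pi_0,\dots,\pi_m)$ runs along edges from an input to $o$. The network computes

$$\Phi(\theta;x)=W^{(m)}\cdots W^{(1)}x=\sum_\pi x_{\pi_0}\prod_{e\in\pi}\theta_e=\langle\beta(\theta),x\rangle .$$

We assume that every neuron lies on a path, since other neurons do not affect $\Phi$. The *receptive field* of $v\in N_1$ is $R(v)=\{j:j\to v\}$. A non-input neuron is *dead* at $\theta$ if all its incoming weights are zero, and *live* otherwise.

**Optimization problem and gradient flow.** Given examples $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\in[n]$, let $q_i(\theta)=y_i\Phi(\theta;x_i)$ and $\mathcal L=\sum_i\ell(q_i)$. Here $\ell(q)$ is $e^{-q}$ or $\log(1+e^{-q})$. Gradient flow is the equation $\dot\theta=-\nabla\mathcal L(\theta)$. We say that it *fits the data* if $\mathcal L(\theta(t_0))<\ell(0)$ for some $t_0$. The max-margin problem is

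$$\min_\theta\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad q_i(\theta)\ge1\ \text{ for all }i\in[n].\tag{1}$$

It is equivalent to maximizing the normalized margin $\gamma(\theta)=\min_iq_i(\theta)/\|\theta\|^m$.

**Convergence to a KKT point.** The *support vectors* of a feasible $\theta$ are the examples with $q_i(\theta)=1$. A feasible $\theta$ is a KKT point if there are $\lambda_i\ge0$, vanishing off the support vectors, such that

$$\theta=\nabla_\theta\Phi(\theta;z),\qquad\text{where } z=\sum_i\lambda_iy_ix_i.\tag{2}$$

Put $\Lambda=\sum_i\lambda_i$, which is positive because $\theta\neq0$. Then

$$\Phi(\theta;z)=\Lambda,\qquad \Phi(\theta';z)\ge\Lambda\ \text{ for every feasible }\theta'.\tag{3}$$

**Theorem 2.1** (Lyu and Li, 2020; Ji and Telgarsky, 2020). *Suppose that gradient flow on a linear network, possibly with weights shared within layers, fits the data at time $t_0$. Then $\tilde\gamma=\ell^{-1}(\mathcal L)/\|\theta\|^m$ is non-decreasing after $t_0$, and $\|\theta(t)\|\to\infty$. Moreover, $\theta(t)/\|\theta(t)\|$ converges to the direction of a KKT point of (1).*

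We call this KKT point *the limit*.

**Joint optimality.** For $S\subseteq[m]$, a feasible $\theta$ is *$S$-optimal* if it has the smallest norm among all feasible points that agree with it in the layers outside $S$. This is a global notion. The case $|S|=1$ is the per-layer problem of VSS, and the case $S=[m]$ is (1).

**Almost sure and robust events.** A property of the limit holds *almost surely* if, for all $n$, all labels, Lebesgue-almost all $(x_1,\dots,x_n)$ and almost all $\theta(0)$, it holds whenever the flow fits the data.

A property occurs *robustly* if there is a non-empty open set of datasets, each with a non-empty open set of initializations from which the flow fits the data and the limit has the property. Such an event has positive probability under any Gaussian initialization with full support.

## 3 Pairs of layers

Our first result holds for every depth and every choice of masks.

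**Theorem 3.1.** *Let $1\le k<l\le m$.*

1. *If $l\ge k+2$, then every KKT point of (1) is $\{k,l\}$-optimal.*
2. *If $l=k+1$, then every KKT point with no dead neuron in $N_k$ is $\{k,l\}$-optimal.*
3. *Almost surely, the limit is $\{k,l\}$-optimal for all $k<l$.*

*Proof idea (full proof in Appendix C.2).* Expand $\Phi(\theta;z)$ as a sum over paths. Although weights and inputs have arbitrary signs, (2) forces every term to be non-negative. Dividing by $\Lambda$ gives a random path, which uses the edge $e$ with probability $\theta_e^2/\Lambda$.

Now multiply the weights of two layers by arbitrary factors, and let $r,r'$ be the factors that the random path meets. Feasibility implies $\mathbb E[rr']\ge1$. The squared norm of the two layers becomes $\Lambda\,\mathbb E[r^2+r'^2]\ge2\Lambda$, so it has not decreased. The only other way to improve is to revive a dead neuron. This requires two adjacent layers, and almost surely it does not help. ∎

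For $m=2$, part 2 is Theorem 4.2(1) of VSS. Their Theorem 4.1 shows that its hypothesis cannot be dropped for all initializations.

**Remark 3.1** (The two-layer problem is hard in general). Take depth 3 and a diagonal first layer. Freeze the second layer, with columns $c_j$, and use the examples $(e_j,1)$. After eliminating the first layer, the problem over layers $\{1,3\}$ is to minimize $\|w\|^2+\sum_j\langle c_j,w\rangle^{-2}$ over the output weights $w$.

Given a graph with $h$ edges, use a column $e_i$ for each vertex and a column $K(2e_i-e_j)$ for each edge. Up to an additive constant, the objective is

$$\sum_i\big(|w_i|-|w_i|^{-1}\big)^2+K^{-2}\sum_{ij}(2w_i-w_j)^{-2}.$$

At a sign vector this equals $K^{-2}(h-\frac89\mathrm{cut}(w))$. A minimizer is therefore coordinatewise within $\sqrt h/K$ of a sign vector. If $K$ is a large constant times $h^2$, its signs form a maximum cut.

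**Remark 3.2** (Other norms). The number two is the exponent of the norm. If (1) uses the $\ell_p$ norm with $1<p<\infty$, as for steepest descent (Tsilivis et al., 2025), the same random path uses $e$ with probability proportional to $|\theta_e|^p$. By Hölder's inequality, a KKT point without dead neurons is then $S$-optimal whenever $|S|\le p$.

Theorem 3.1 does not extend to three layers or to shared weights, even under random initialization.

**Theorem 3.2.**

1. *Let $2\le k<m$, and consider the depth-$m$ diagonal network with two inputs. Robustly, the limit is $S$-optimal for every $S$ of size $k$ and for no $S$ of size $k+1$.*
2. *Consider the depth-2 convolutional network $\Phi=v_1\langle w,x^{(1)}\rangle+v_2\langle w,x^{(2)}\rangle$, where $x=(x^{(1)},x^{(2)})\in\mathbb R^2\times\mathbb R^2$. Robustly, the limit is not $\{1,2\}$-optimal.*

*Proof idea (full proof in Appendix C.3).* In part 1, optimizing $s$ layers amounts to minimizing an $\ell_{2/s}$ quasi-norm over a polygon. We trap the flow at a vertex that is optimal for $s=k$ but not for $s=k+1$. In part 2, the set of parameters with positive margin is disconnected, and we trap the flow in an inferior part of it. ∎

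## 4 All layers, from every initialization

Layer $l$ is a *staircase* if the out-neighborhoods of the neurons of $N_{l-1}$ are totally ordered by inclusion. Equivalently, no $2\times2$ submatrix of $M^{(l)}$ is a permutation matrix. Dense and triangular layers are staircases. The orderings in different layers need not be related.

**Theorem 4.1.** *For any network, the following are equivalent.*

- *(a) For every dataset, every KKT point of (1) is a global optimum.*
- *(b) Whenever gradient flow fits the data, the limit is a global optimum.*
- *(c) Whenever gradient flow fits a dataset of size one, the limit is a local optimum.*
- *(d) The first layer is dense and all other layers are staircases.*

*Proof idea (full proof in Appendix C.4).* At a KKT point, the forward and backward signal energies available to a live hidden neuron have product one. Under (d), this forces the live neurons to form a fully-connected subnetwork, which is then optimal. If (d) fails, we embed one of the two diagonal counterexamples of VSS (their Theorems 4.1 and 5.1) in the network. ∎

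Thus these two counterexamples are the only obstructions in linear networks without shared weights.

**Remark 4.1** (The exact loss of margin). Suppose that the first layer is dense and the other masks are arbitrary. At a KKT point, draw one neuron from each of $N_1,\dots,N_{m-1}$ independently, with probability proportional to its squared incoming norm. Let $p$ be the probability that all consecutive chosen neurons are joined by edges. Then the normalized margin is exactly $\sqrt p$ times the maximum. We prove this at the end of Appendix C.4.

## 5 All layers, from a random initialization

At a KKT point, each $W^{(l)}$ is a masked rank-one matrix, and such a matrix can have full rank. Random initialization produces a low-rank bias that the KKT conditions do not capture.

**Theorem 5.1.** *Almost surely, the limit satisfies*

$$\min\{n_{\rm sv},\operatorname{rank}W^{(1)}\}\ \ge\ \operatorname{rank}W^{(2)}\ \ge\ \cdots\ \ge\ \operatorname{rank}W^{(m)}=1,$$

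*where $n_{\rm sv}$ is the number of support vectors. For $l\ge2$, the rank of $W^{(l)}$ equals the rank of $M^{(l)}$ restricted to the live neurons.*

*Proof idea (full proof in Appendix C.5).* If the features in $N_l$ are linearly dependent on the support vectors, weight can be moved among them at no cost, using layers $l$ and $l+1$. If this unbalances the neurons of $N_{l+1}$, then rebalancing them with layer $l+2$ reduces the norm. So every dependence among the features gives a dependence among the columns of the next mask. ∎

In particular, if a mask beyond the first has rank greater than $\min(n,d)$, then almost surely some neurons die. This is why part 3 of Theorem 3.1, which allows dead neurons, is needed.

Call $v\in N_1$ a *hub* if it is connected to all of $N_2$. The receptive fields define a latent group norm (Jacob et al., 2009) and its dual:

$$\Omega(\beta)=\min\Big\{\sum_{v\in N_1}\|\beta_v\|:\ \sum_v\beta_v=\beta,\ \operatorname{supp}\beta_v\subseteq R(v)\Big\},\qquad \kappa(x)=\max_{v\in N_1}\|x_{R(v)}\|.$$

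**Theorem 5.2.**

1. *Suppose that the first layer is dense, or that every receptive field is contained in the receptive field of a hub. Then almost surely the limit is a global optimum of (1), and its predictor minimizes $\Omega(\beta)$ subject to $y_i\langle\beta,x_i\rangle\ge1$ for all $i$.*
2. *Suppose that there are $v\in N_1$ and $w\in N_2$ such that no $u\to w$ has $R(u)\supseteq R(v)$. Then robustly the limit is not a global optimum.*

*Consequently, if the receptive fields are pairwise distinct, the limit is almost surely a global optimum if and only if every neuron with an inclusion-maximal receptive field is a hub.*

*Proof idea (full proof in Appendix C.6).* Each hypothesis in part 1 forces one of the first two weight matrices to have rank one. Theorem 5.1 passes this on to all later layers. In part 2, we choose an example that the in-neighbors of $w$ see poorly. The best subnetwork through $w$ is then a stable local optimum that is not global. ∎

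Part 1 covers every network with a dense second layer, and hence every depth-2 network. For example, a diagonal layer followed by a dense layer and then arbitrary masks gives the $\ell_1$ max-margin predictor. A dense first layer followed by arbitrary masks gives the $\ell_2$ max-margin predictor. When receptive fields repeat, some architectures fall under neither part, and we do not classify them.

## Appendix A. Additional related work

Soudry et al. (2018) proved margin maximization for linear predictors. Gunasekar et al. (2018) and Ji and Telgarsky (2020) proved it in predictor space for fully-connected linear networks. Yun et al. (2021) describe limits of general linear networks as singular vectors of a tensor. For orthogonally decomposable networks, such as diagonal ones, they obtain stationary points of an $\ell_{2/m}$ problem, which are optimal when $m=2$. This requires a condition on the initialization and directional convergence of the gradient with respect to the predictor.

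Dai et al. (2021) compute the representation costs of sparse linear architectures, including group norms. That describes the global optima of (1), while our question is whether gradient flow reaches them. Lin et al. (2020) study the training loss of sparse networks, which is a different landscape from (1). We know of no earlier guarantee for sets of layers between a single layer and the whole network, and of no earlier classification like Theorem 4.1.

Several of our tools have precedents. Barron and Klusowski (2018) normalize products of weights into a Markov distribution on paths. Here the point is that at a KKT point the *signed* terms are already non-negative, and the marginals are the squared weights. The consistency of these marginals is the balancedness of Du et al. (2018). Testing optimality at a zero neuron is an idea used by Haeffele and Vidal (2017). Jacot et al. (2022) bound the width needed by norm-regularized networks in terms of the sample size.

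Appendix B adapts familiar arguments for genericity (Drusvyatskiy et al., 2016) and saddle avoidance (Lee et al., 2016; Davis and Drusvyatskiy, 2022). We include it for completeness and do not count it as a contribution.

## Appendix B. Preliminaries on second-order conditions

A KKT point $\theta$ is *regular* if the gradients $\nabla q_i(\theta)$ of its support vectors are linearly independent and their multipliers are all positive. Let $T$ be the orthogonal complement of these gradients, and let

$$Q(\xi)=\|\xi\|^2-\xi^\top\nabla^2_\theta\Phi(\theta;z)\,\xi .$$

We call $\theta$ a *second-order point* if $Q\ge0$ on $T$. The next two lemmas show that **the limit is almost surely a second-order point**.

**Lemma B.1.** *For almost every dataset, all KKT points are regular.*

*Proof.* Absorb the labels into the inputs. All sets below are semialgebraic, hence measurable.

*Independence.* Fix a dataset and replace $x_i$ by $x_i/t_i$, with $t_i>0$. A point with support set $I$ for the new dataset satisfies $(q_i)_{i\in I}=(t_i)_{i\in I}$. By Sard's theorem, for almost every $t$ this is a regular value of $(q_i)_{i\in I}$ for every $I$. Fubini's theorem gives independence for almost every dataset.

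*Positivity.* Let $\mathcal G=\{(\beta(\theta),z):\theta=\nabla_\theta\Phi(\theta;z)\}\subseteq\mathbb R^{2d}$. By semialgebraic selection and stratification, $\mathcal G$ is a finite union of smooth manifolds, on each of which $\theta$ can be chosen smoothly. On such a manifold $z\cdot d\beta=\theta\cdot d\theta$ is exact, so the symplectic form $\sum_j dz_j\wedge d\beta_j$ vanishes. Hence $\dim\mathcal G\le d$.

Suppose that exactly $k\ge1$ multipliers are positive and that there is one more support vector. These $k+1$ inputs lie in the hyperplane $\langle\beta,\cdot\rangle=1$. Since $z=\sum\lambda_ix_i$ and $\sum\lambda_i=\langle\beta,z\rangle$, they are determined by $(\beta,z)$, by $k-1$ of the multipliers, and by $k$ points of that hyperplane. They therefore range over a set of dimension at most

$$d+(k-1)+k(d-1)=(k+1)d-1,$$

which is null. ∎

**Lemma B.2.** *Suppose that all KKT points are regular. Then the initializations from which the flow fits the data, with a limit that is not a second-order point, form a null set.*

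*Proof.* Fix a KKT point $\tilde\theta$ that is not a second-order point. Let $\bar\phi$ be its direction, and number its support vectors $0,\dots,k$. If $k=0$, the variables $c,\eta,\zeta$ below are absent.

*Step 1: coordinates.* When all $q_i$ are positive, $\|\theta\|$ increases, so we may use $s=\log\|\theta\|$ as time. Put $\phi=\theta/\|\theta\|$ and $\epsilon=e^{-ms}$. By homogeneity,

$$\phi'=\frac{\sum_ip_i\nabla^\perp q_i(\phi)}{m\sum_ip_iq_i(\phi)},\qquad p_i=\frac{\ell'(q_i(\phi)/\epsilon)}{\sum_j\ell'(q_j(\phi)/\epsilon)},\tag{4}$$

where $\nabla^\perp$ is the gradient on the unit sphere.

Let $c_i=q_i-q_0$ for $i\in[k]$. The gradients $\nabla c_i(\bar\phi)$ are independent, and they are tangent to the sphere by Euler's identity. So $\Sigma=\{\phi:c(\phi)=0\}$ is a submanifold of the sphere near $\bar\phi$. By (2), its tangent space at $\bar\phi$ is $T$. Let $u$ be the orthogonal projection of $\phi$ onto $T$. Then $(u,c)$ is a chart of the sphere near $\bar\phi$.

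Set $\eta=c(\phi)/\epsilon$. For $\epsilon>0$, the triple $(u,\eta,\epsilon)$ is a smooth coordinate system for $\theta$, and

$$u'=f(u,\eta,\epsilon),\qquad \epsilon\eta'=c'+mc=:g(u,\eta,\epsilon),\qquad\epsilon'=-m\epsilon .$$

The $p_i$ are smooth functions of $\eta$ and of terms $e^{-h(\phi)/\epsilon}$ with $h(\bar\phi)>0$. Extending those terms by zero for $\epsilon\le0$ makes $f$ and $g$ smooth near every point $(0,\eta,0)$.

*Step 2: $\eta$ converges.* Let $p_i^*=\lambda_i/\Lambda$ and

$$\psi(\eta)=\log\Big(1+\sum_{i=1}^ke^{-\eta_i}\Big)+\sum_{i=1}^kp_i^*\eta_i .$$

This function has a positive definite Hessian, and its minimizer is $\eta_i^*=\log(\lambda_0/\lambda_i)$.

Let $\phi\to\bar\phi$ and $\epsilon\to0$. Then $p_i\to0$ off the support vectors, and $p_i-p_i^*=-\partial_i\psi(\eta)+o(1)$ for $i\in[k]$, uniformly in $\eta$. Since $\sum_ip_i^*\nabla^\perp q_i(\bar\phi)=0$, equation (4) gives

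$$\phi'=-\frac1{m\gamma(\bar\phi)}\sum_{i=1}^k\partial_i\psi(\eta)\nabla c_i(\bar\phi)+o(1),\qquad\epsilon\eta'=-\Gamma\nabla\psi(\eta)+o(1).\tag{5}$$

Here $\Gamma\succ0$ is the Gram matrix of the $\nabla c_i(\bar\phi)$ divided by $m\gamma(\bar\phi)$.

Write $|\eta|^2=\eta^\top\Gamma^{-1}\eta$. By strict convexity, for every $r>0$ there is $C_r>0$ such that $\langle\nabla\psi(\eta),\eta-\eta^*\rangle\ge C_r|\eta-\eta^*|$ whenever $|\eta-\eta^*|\ge r$. So, at late times on a trajectory with limit $\tilde\theta$, the distance $|\eta-\eta^*|$ decreases at rate at least $C_r/(2\epsilon)$ whenever it is at least $r$. Hence $\eta\to\eta^*$. This step used only the regularity of $\tilde\theta$.

*Step 3: linearization.* By (5), $f(0,\eta,0)=0$ and $g(0,\eta,0)=-\Gamma\nabla\psi(\eta)$. The matrix $D=-\Gamma\nabla^2\psi(\eta^*)$ is negative definite for the inner product of $|\cdot|$. The implicit function theorem gives $\hat\eta(u)$ with $\hat\eta(0)=\eta^*$ and $g(u,\hat\eta(u),0)=0$. Put $\zeta=\eta-\hat\eta(u)$. At $(u,\zeta,\epsilon)=0$, the Jacobian of $(u',\epsilon\zeta')$ with respect to $(u,\zeta)$ is block diagonal. Its second block is $D$, and we call the first block $H$.

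When $\zeta=\epsilon=0$, we have $\phi\in\Sigma$, and $\phi'$ is tangent to $\Sigma$ because $g=0$. The functions $q_0,\dots,q_k$ agree on $\Sigma$, so (4) reads $\phi'=\frac1m\nabla_\Sigma\log q_0$. Thus $H$ is a positive multiple of the Hessian of $q_0|_\Sigma$ at $\bar\phi$.

On $\Sigma$ we have $q_0=\Phi(\cdot\,;z)/\Lambda$. By (2), $\bar\phi$ is a critical point of $\Phi(\cdot\,;z)$ on the whole sphere, with spherical Hessian $-\|\tilde\theta\|^{2-m}Q$. So $H$ is a positive multiple of $-Q|_T$, and it has a positive eigenvalue. Split $T=T_+\oplus T_-$ into its positive and non-positive eigenspaces. Choose $\alpha>0$ with $H\succeq\alpha$ on $T_+$ and $D\preceq-\alpha$.

*Step 4: trapped points form a null set.* Let $\mathcal U$ be a small closed ball around $(u,\zeta,\epsilon)=0$ on which the Jacobian is within $\delta=\alpha/5$ of $\operatorname{diag}(H,D)$. Let $\mathcal K$ be the set of points with $\epsilon>0$ whose forward orbits stay in $\mathcal U$. It is closed in $\{\epsilon>0\}$.

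Suppose that two points of $\mathcal K$ differ by a non-zero vector of $T_+$. Their orbits have the same $\epsilon$ at all times. Let $X,Y,Z$ be the norms of the $T_+$, $T_-$ and $\zeta$ components of their difference. Initially $Y=Z=0<X$. As long as $Y,Z\le X$,

$$\tfrac12(X^2)'\ge(\alpha-2\delta)X^2,\qquad\tfrac12(Y^2)'\le2\delta X^2,\qquad\tfrac\epsilon2(Z^2)'\le-\alpha Z^2+2\delta X^2 .$$

These inequalities rule out a first time at which $Y$ or $Z$ equals $X$. So $X$ grows exponentially forever, which is impossible in $\mathcal U$. Hence $\mathcal K$ meets each translate of $T_+$ at most once, and it is null by Fubini's theorem.

*Step 5: covering.* By regularity, KKT points close to $\tilde\theta$ have nearby multipliers and the same support vectors. By Step 2, a trajectory whose limit is close enough to $\tilde\theta$ eventually lies in $\mathcal K$. Countably many such neighborhoods cover all KKT points that are not second-order points. Finally, the time-$t$ maps of gradient flow are diffeomorphisms onto their images. So the preimages of the sets $\mathcal K$ at integer times are null. ∎

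## Appendix C. Proofs

### C.1 Auxiliary lemmas

Given $\theta$ and $z$, define the forward and backward signals

$$b^{(l)}=W^{(l)}\cdots W^{(1)}z,\qquad a^{(l)}=(W^{(m)}\cdots W^{(l+1)})^\top,$$

with $b^{(0)}=z$ and $a^{(m)}=1$. For $v\in N_l$, let $b_v,a_v$ be their entries at $v$, and put

$$B_v=\sum_{u\to v}b_u^2,\qquad A_v=\sum_{v\to w}a_w^2 .$$

Note that $\partial\Phi(\theta;z)/\partial\theta_{uv}=b_ua_v$.

**Lemma C.1.** *At a KKT point, $\theta_{uv}=b_ua_v$ for every edge, and the following hold.*

1. *A dead hidden neuron has $a_v=b_v=0$, and all its incident weights vanish. A live hidden neuron has $a_vb_v>0$ and $A_vB_v=1$.*
2. *The formula $P(\pi)=\Lambda^{-1}z_{\pi_0}\prod_{e\in\pi}\theta_e$ defines a probability distribution on paths. It vanishes exactly when $z_{\pi_0}=0$ or $\pi$ visits a dead neuron.*
3. *For every edge, $P(e\in\pi)=\theta_e^2/\Lambda$. In particular, $\|W^{(l)}\|_F^2=\Lambda$ for every $l$.*

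*Proof.* The formula for $\theta_{uv}$ is (2). For a hidden neuron $v$ it gives

$$b_v=\sum_{u\to v}\theta_{uv}b_u=a_vB_v,\qquad a_v=\sum_{v\to w}\theta_{vw}a_w=b_vA_v .$$

So $a_v$ and $b_v$ vanish together, and then so do all weights at $v$. Otherwise $A_vB_v=1$ and $a_vb_v=a_v^2B_v=\sum_{u\to v}\theta_{uv}^2>0$. This proves part 1.

Regrouping the factors along a path gives

$$z_{\pi_0}\prod_{e\in\pi}\theta_e=z_{\pi_0}^2\prod_{l=1}^{m-1}a_{\pi_l}b_{\pi_l}\ \ge0.\tag{6}$$

These terms sum to $\Lambda$ by (3), which proves part 2. Their sum over the paths through $uv$ is $b_u\theta_{uv}a_v=\theta_{uv}^2$, which proves part 3. ∎

**Lemma C.2.** *At a second-order point, $A_vB_v\le1$ for every hidden neuron $v$.*

*Proof.* We may assume that $v$ is dead and $A_vB_v>0$. Let $\xi_{uv}=b_u/\sqrt{B_v}$ and $\xi_{vw}=a_w/\sqrt{A_v}$ on the edges at $v$, and let $\xi=0$ elsewhere. For every $x$, the difference $\Phi(\theta+t\xi;x)-\Phi(\theta;x)$ is a multiple of $t^2$, so $\xi\in T$. For $x=z$ it equals $t^2\sqrt{A_vB_v}$. Hence $0\le Q(\xi)=2-2\sqrt{A_vB_v}$. ∎

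**Lemma C.3.** *Let $\theta$ be a KKT point such that*

- *(i) $B_v=\kappa(z)^2$ for every live $v\in N_1$, and*
- *(ii) for every $l\ge2$, all live neurons of $N_{l-1}$ are connected to all live neurons of $N_l$.*

*Then $\theta$ is a global optimum, and $\beta(\theta)$ minimizes $\Omega$ among predictors with margin at least one.*

*Proof.* For all $\theta'$ and $x$ we have $\|W'^{(1)}x\|\le\kappa(x)\|W'^{(1)}\|_F$. By the AM–GM inequality,

$$\Phi(\theta';x)\le\kappa(x)\prod_l\|W'^{(l)}\|_F\le\kappa(x)\big(\|\theta'\|^2/m\big)^{m/2}.\tag{7}$$

At $\theta$ we have $\|b^{(l)}\|^2=\sum_{v\in N_l}a_v^2B_v^2$ and $\sum_{v\in N_l}a_v^2B_v=\Lambda$. So (i) gives $\|b^{(1)}\|^2=\kappa(z)^2\Lambda$. For $l\ge2$, (ii) gives $B_v=\|b^{(l-1)}\|^2$ for every live $v\in N_l$, and hence $\|b^{(l)}\|^2=\Lambda\|b^{(l-1)}\|^2$. Therefore

$$\Lambda=\Phi(\theta;z)=\kappa(z)\Lambda^{m/2}.$$

By (3) and (7), every feasible $\theta'$ now satisfies $\|\theta'\|^2\ge m\Lambda=\|\theta\|^2$.

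Applying (7) to $\theta$ gives $\Omega(\beta(\theta))\le\Lambda^{m/2}$ by duality. Any $\beta'$ with margin at least one has $\Lambda\le\langle\beta',z\rangle\le\Omega(\beta')\kappa(z)$, so $\Omega(\beta')\ge\Lambda^{m/2}$. ∎

The last lemma also applies to networks with shared weights.

**Lemma C.4.** *Let $U$ be an open subset of the unit sphere. Suppose that, for some dataset, a point $\phi\in U$ satisfies $\gamma(\phi)>\max\{0,\max_{\partial U}\gamma\}$. Then every nearby dataset has a non-empty open set of initializations from which the flow fits the data and the direction of the limit lies in $U$.*

*Proof.* The hypothesis persists under small changes of the data. Choose $c$ strictly between its two sides. Since $\ell(\min_iq_i)\le\mathcal L\le n\,\ell(\min_iq_i)$, we have $\tilde\gamma\le\gamma$, and $\tilde\gamma(\rho\phi)\to\gamma(\phi)$ as $\rho\to\infty$.

For large $\rho$, all initializations near $\rho\phi$ thus have $\tilde\gamma>c>0$, and in particular they fit the data. By Theorem 2.1, $\gamma\ge c$ along their trajectories and at their limits. So neither the direction nor its limit meets $\partial U$. ∎

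### C.2 Proof of Theorem 3.1

Let $\theta$ be a KKT point. If $l=k+1$, assume that $A_vB_v\le1$ for every dead $v\in N_k$. This assumption is vacuous in part 2, and it holds almost surely by Appendix B and Lemma C.2. It therefore suffices to prove that $\theta$ is $\{k,l\}$-optimal.

Let $\theta'$ be feasible and agree with $\theta$ outside $E=E_k\cup E_l$. We split the path expansion of $\Phi(\theta';z)$ into two parts.

*Paths with $P(\pi)>0$.* Let $r_k(\pi)$ and $r_l(\pi)$ be the ratios $\theta'_e/\theta_e$ on the edges of $\pi$ in layers $k$ and $l$. By Lemma C.1, these paths contribute

$$\Lambda\,\mathbb E_P[r_kr_l]\le\frac\Lambda2\,\mathbb E_P[r_k^2+r_l^2]=\frac12\sum_{e\in E,\ \theta_e\ne0}\theta_e'^2 .$$

*Paths with $P(\pi)=0$.* If $z_{\pi_0}=0$, the path contributes nothing. Otherwise it visits a dead neuron, and it contributes nothing unless both of its edges at that neuron lie in $E$. This is impossible if $l\ge k+2$.

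If $l=k+1$, the dead neuron must lie in $N_k$. The paths through a dead $v\in N_k$ contribute in total

$$\Big(\sum_{u\to v}\theta'_{uv}b_u\Big)\Big(\sum_{v\to w}\theta'_{vw}a_w\Big)\le\frac{\sqrt{A_vB_v}}2\Big(\sum_{u\to v}\theta_{uv}'^2+\sum_{v\to w}\theta_{vw}'^2\Big).$$

The edges on the right have $\theta_e=0$, and they are disjoint for different $v$.

Adding the two parts and using (3), we obtain

$$\frac12\sum_{e\in E}\theta_e'^2\ \ge\ \Phi(\theta';z)\ \ge\ \Lambda\ =\ \frac12\sum_{e\in E}\theta_e^2 .\qquad∎$$

### C.3 Proof of Theorem 3.2

**Part 1.** The network consists of two edge-disjoint paths, and $\beta_j$ is the product of the weights on path $j$. Let $\tau=2^{(2k+1)/4}>2$. Take the positive examples

$$x_1=(1-1/\tau,\ 1/\tau),\qquad x_2=(1/\tau,\ 1-1/\tau).$$

The non-negative feasible predictors form an unbounded polygon with vertices $(1,1)$, $(\tau,0)$ and $(0,\tau)$.

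The all-ones vector $\theta^\circ$ is a strict local optimum of (1). Indeed, $\|\theta\|^2\ge m\sum_j|\beta_j|^{2/m}$, with equality near $\theta^\circ$ only if the weights on each path are equal. The gradient of the right side at $(1,1)$ is a positive multiple of $x_1+x_2$. Since $x_1,x_2$ are independent, the right side increases to first order in every feasible direction.

So Lemma C.4 applies to every sufficiently small spherical cap $U$ around the direction of $\theta^\circ$. Consider a nearby dataset and a KKT point $\tilde\theta$ with direction in $U$. It is close to $\theta^\circ$. By (2), $\tilde\theta_e^2=z_j\tilde\beta_j$ on path $j$. So the weights on each path are equal, and $z$ is close to $(1,1)$. Both multipliers are then close to 1, and $\tilde\beta$ is the vertex near $(1,1)$.

Let $|S|=s\ge2$. By AM–GM, the least squared norm with which the layers in $S$ can realize $\beta$ is

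$$s\sum_j\tilde\beta_j^{2/m}\,|\beta_j/\tilde\beta_j|^{2/s}.$$

The inputs are positive, so we may restrict to $\beta\ge0$. There this function is concave and coordinatewise increasing, so it is minimized at a vertex.

For the unperturbed data, its values at the three vertices are $2s$, $s\tau^{2/s}$ and $s\tau^{2/s}$. Now $\tau^{2/k}>2>\tau^{2/(k+1)}$. These strict comparisons persist for nearby data, which proves the claim.

**Part 2.** Take the positive examples $(1,1,0,0)$ and $(0,1,0,1)$. Then $q_1=v_1(w_1+w_2)$ and $q_2=(v_1+v_2)w_2$. Let $U$ be the part of the unit sphere where $v_1w_2<0$.

On $\partial U$ one of the $q_i$ vanishes, so $\gamma\le0$. The point $v=(1,-2)$, $w=(2,-1)$ has direction in $U$ and $q_1=q_2=1$. So Lemma C.4 applies.

On $U$ we have $q_1+q_2\le v_1w_1+v_2w_2\le\frac12$, and hence $\gamma\le\frac14$. The all-ones vector has $\gamma=\frac12$. This gap persists for nearby data. ∎

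### C.4 Proof of Theorem 4.1

The implications (a)⇒(b)⇒(c) follow from Theorem 2.1.

**(d)⇒(a).** We check the hypotheses of Lemma C.3. The first layer is dense, so $B_v=\|z\|^2=\kappa(z)^2$ for all $v\in N_1$. This is (i).

Suppose inductively that $B_v$ is the same for all live $v\in N_l$, where $1\le l<m$. Then $A_v=1/B_v$ is also the same for all of them. Their out-neighborhoods are nested, and $a_w\ne0$ exactly when $w$ is live. So they all have the same live out-neighbors.

Every live $w\in N_{l+1}$ has a live in-neighbor, and is therefore connected to all live neurons of $N_l$. Thus $B_w=\|b^{(l)}\|^2$ for every live $w$. This continues the induction and proves (ii).

**(c)⇒(d).** With a single example, gradient flow started at a KKT point fits the data and stays on the ray through that point, by (2) and homogeneity. So when (d) fails, it suffices to find one positive example and a KKT point that is not a local optimum.

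*Case 1: some layer $l\ge2$ is not a staircase.* Then $l<m$, and there are edges $uw,u'w'\in E_l$ such that $uw'$ and $u'w$ are not edges.

Extend these two edges to paths, one layer at a time in each direction, as follows. If the two current endpoints have a common neighbor in the next set of neurons, merge there and continue along a single path. Otherwise choose any neighbor for each. In the latter case the two choices are distinct and there are no cross edges.

The neurons chosen induce a subgraph consisting of exactly two paths. Each path has $h\ge3$ private edges, including those in layers $l-1$, $l$ and $l+1$. Let $x$ be the indicator vector of the set of their starting neurons. Give weight $\alpha$ to private edges, $\sqrt2\alpha$ to shared edges, and $0$ to all others. Choose $\alpha>0$ so that each path contributes $\frac12$ to $\Phi(\theta;x)$.

The derivative of $\Phi(\theta;x)$ in an edge weight vanishes unless both endpoints were chosen. It equals $1/(2\alpha)$ on private edges and $1/(\sqrt2\alpha)$ on shared edges. Hence $\theta=2\alpha^2\nabla_\theta\Phi(\theta;x)$, and $\theta$ is a KKT point.

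As in Theorem 5.1 of VSS, multiply the private weights of the two paths by $(1+t)^{1/h}$ and $(1-t)^{1/h}$ respectively. The output is unchanged. The norm decreases for all $0<t<1$, because $(1+t)^{2/h}+(1-t)^{2/h}<2$.

*Case 2: all layers $l\ge2$ are staircases, and the first layer is not dense.* Choose $v\in N_1$, inputs $i\in R(v)$ and $j\notin R(v)$, and a neuron $v'$ with $j\to v'$. The out-neighborhoods of $v$ and $v'$ are nested and non-empty, so they share a neuron $w$.

Let $x=e_i+2e_j$. Put weight 1 on a path beginning with $i,v,w$, and weight 0 elsewhere. Since $jv$ is not an edge, $\theta=\nabla_\theta\Phi(\theta;x)$, so this is a KKT point.

As in Theorem 4.1 of VSS, change the weights of $iv,vw$ to $\sqrt{1-t}$, and those of $jv',v'w$ to $\sqrt{t/2}$. The output stays 1, and the squared norm decreases by $t$. ∎

**Proof of Remark 4.1.** With a dense first layer, $W^{(1)}=a^{(1)}z^\top$. So $\beta$ is a positive multiple of $z$, and $\|\beta\|=\Lambda/\|z\|$. By (3) and (7), the maximum normalized margin is at most $m^{-m/2}\|z\|/\Lambda$. This value is attained by realizing $\beta$ on one chain of hidden neurons with equal layer norms. Since $\gamma(\theta)=(m\Lambda)^{-m/2}$, the squared ratio of the two margins is $1/(\|z\|^2\Lambda^{m-2})$.

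A hidden neuron $v$ is drawn with probability $a_vb_v/\Lambda$. Summing (6) over all paths gives $\Lambda=\|z\|^2\Lambda^{m-1}p$. So the squared ratio equals $p$. ∎

### C.5 Proof of Theorem 5.1

We prove the claims at every second-order point, which suffices by Appendix B.

By Lemma C.1, $W^{(l)}=\operatorname{diag}(a^{(l)})M^{(l)}\operatorname{diag}(b^{(l-1)})$. Its entrywise square $W^{(l)}\circ W^{(l)}$ has the same form, with squared diagonal factors. So for $l\ge2$, both matrices have the rank of $M^{(l)}$ restricted to the live neurons.

Let $X$ be the matrix whose columns are the support vectors, and let $H_l=W^{(l)}\cdots W^{(1)}X$. Since $\operatorname{rank}H_l\le\min\{n_{\rm sv},\operatorname{rank}W^{(l)}\}$, it suffices to show that

$$\operatorname{rank}W^{(l+1)}\le\operatorname{rank}H_l\qquad(1\le l\le m-1).\tag{8}$$

For $l=m-1$ this holds because $H_{m-1}\neq0$. Assume that $l\le m-2$.

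Consider a perturbation of the form $\xi_e=\theta_ef(e)$. Let $F_j$ be the value of $f$ on the $j$-th edge of the random path. Lemma C.1 gives $\|\xi\|^2=\Lambda\sum_j\mathbb EF_j^2$ and $\Phi(\theta+t\xi;z)=\Lambda\,\mathbb E\prod_j(1+tF_j)$. Therefore

$$\frac{Q(\xi)}\Lambda=2\sum_j\mathbb EF_j^2-\mathbb E\Big(\sum_jF_j\Big)^2.\tag{9}$$

Let $g\in\mathbb R^{N_l}$ satisfy $H_l^\top\operatorname{diag}(a^{(l)})g=0$. For $w\in N_{l+1}$, put $\bar g_w=\mathbb E[g_{\pi_l}\mid\pi_{l+1}=w]$ if $w$ is live, and $\bar g_w=0$ otherwise. Define

$$f(uv)=g_v\ \text{ on }E_l,\qquad f(vw)=g_v-\tfrac12\bar g_w\ \text{ on }E_{l+1},\qquad f(ww')=\tfrac12\bar g_w\ \text{ on }E_{l+2},$$

and $f=0$ elsewhere. Along every path, $f$ sums to $2g_{\pi_l}$. So the derivatives of the outputs on the support vectors in direction $\xi$ form the vector $2H_l^\top\operatorname{diag}(a^{(l)})g=0$. That is, $\xi\in T$.

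Write $G=g_{\pi_l}$ and $\bar G=\bar g_{\pi_{l+1}}$, so that $\mathbb E[G\bar G]=\mathbb E\bar G^2$. By (9),

$$0\le\frac{Q(\xi)}\Lambda=2\,\mathbb E\Big[G^2+\big(G-\tfrac12\bar G\big)^2+\tfrac14\bar G^2\Big]-4\,\mathbb EG^2=-\mathbb E\bar G^2 .$$

Hence $\bar g=0$. By part 3 of Lemma C.1, this says that $\sum_{v\to w}\theta_{vw}^2g_v=0$ for every $w\in N_{l+1}$. We have shown that

$$\ker\big(H_l^\top\operatorname{diag}(a^{(l)})\big)\subseteq\ker\big(W^{(l+1)}\circ W^{(l+1)}\big),$$

which gives (8). ∎

### C.6 Proof of Theorem 5.2

**Part 1.** Let $\theta$ be a second-order point. We check the hypotheses of Lemma C.3.

If the first layer is dense, then (i) holds, and $W^{(1)}=a^{(1)}z^\top$ has rank one.

Under the other hypothesis, there is a hub $v^*$ with $B_{v^*}=\kappa(z)^2$ and $A_{v^*}=\|a^{(2)}\|^2$. Every $v\in N_1$ has $B_v\le B_{v^*}$ and $A_v\le A_{v^*}$. If $v$ is live, Lemmas C.1 and C.2 give

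$$1=A_vB_v\le A_{v^*}B_{v^*}\le1 .$$

So $B_v=\kappa(z)^2$, which is (i). Also $A_v=\|a^{(2)}\|^2$, so $v$ is connected to every live neuron of $N_2$. Hence $W^{(2)}$ has rank one.

In both cases, Appendix C.5 shows that for every $l\ge2$ the mask restricted to the live neurons has rank one. This restricted mask has no zero row or column, and its entries are 0 or 1. So all its entries are 1, which is (ii).

**Part 2.** The hypothesis implies $|N_2|\ge2$, and so $m\ge3$. Take a single positive example $x$ with non-zero coordinates, close to the indicator vector of $R(v)$. On this open set of examples,

$$0<\kappa_w:=\max_{u\to w}\|x_{R(u)}\|<\kappa(x).$$

Let $u_0$ attain the maximum. Define $\theta^\circ$ by giving $u_0$ the incoming weights $x_{R(u_0)}/\kappa_w$, putting weight 1 along a chain from $u_0$ through $w$ to the output, and putting 0 elsewhere. Then $\gamma(\theta^\circ)=\kappa_wm^{-m/2}$. The same construction through the best neuron of $N_1$ gives the larger margin $\kappa(x)m^{-m/2}$.

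We claim that $\theta^\circ$ is nevertheless a local maximum of $\gamma$. Compute the signals with $z=x$. Near $\theta^\circ$, every $u\in N_1$ satisfies

$$\sqrt{A_uB_u}\le\kappa_w\|a^{(2)}\|.$$

For $u\to w$, this follows from the definition of $\kappa_w$. For other $u$, it holds because $a^{(2)}$ is close to the unit vector at $w$, so that $A_u$ is close to 0. By the Cauchy–Schwarz inequality,

$$\Phi(\theta;x)=\sum_{u\in N_1}b_ua_u\le\kappa_w\|a^{(2)}\|\,\|W^{(1)}\|_F\|W^{(2)}\|_F\le\kappa_w\big(\|\theta\|^2/m\big)^{m/2},$$

which proves the claim.

With one example, $\gamma$ is real analytic away from the origin, and $\theta(t)/\|\theta(t)\|$ follows the gradient ascent flow of $\gamma$ up to a change of time. A local maximum of a real analytic function is a Lyapunov stable equilibrium of its gradient ascent flow (Absil and Kurdyka, 2006). So from every initialization close enough to $\theta^\circ$, the flow fits the data and the limit has margin at most $\gamma(\theta^\circ)$. That limit is not a global optimum.

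**The final statement.** Suppose that the receptive fields are distinct. If every neuron with a maximal field is a hub, then part 1 applies. Otherwise some $v$ with a maximal field is not connected to some $w\in N_2$. No other neuron has a field containing $R(v)$, so part 2 applies. ∎
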